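# A Short Proof That Nondegenerate Stochastic Tangential Pareto Dynamics Samples the Whole Pareto Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic tangential Pareto dynamics (STPD) explores the solutions of a stochastic multi-objective problem by adding projected Gaussian noise to a multigradient step. The main theorem of Jones, Congedo and Le Maître states that it comes arbitrarily close to every Pareto optimal point. We first prove the printed theorem in a few lines, but only vacuously: its hypotheses contradict each other. We then show that, without the contradictory hypothesis, the statement is false for their algorithm in every dimension. We finish by adding one nondegeneracy condition and proving that the iterates are almost surely dense in the design space. The proof uses a telescoping sum, a one-step estimate and Markov's inequality.

**Key words.** Stochastic Multi-Objective Optimization, Pareto Set, Langevin Dynamics, Hitting Time

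**MSC codes.** 90C29, 90C15, 60J20

## 1. Introduction.

A problem with competing objectives usually has many optimal tradeoffs, which form its Pareto set. When the objectives are expectations, this set has to be found from sampled gradients. Descent alone tends to find only part of it, so it is natural to add noise, as in the multi-objective Langevin method of [5]. STPD [4] adds noise only in the directions orthogonal to an averaged multigradient. Theorem 5.2 of [4] states that one run then visits every neighbourhood of every Pareto optimal point.

The argument in [4], the only one we know, follows the recurrence and reachability scheme of [6, 7], in the form used by Chen, Du and Tong for stochastic gradient Langevin dynamics [3]. It needs a geometric drift inequality, a sequence of return times, a supermartingale to bound their means, a multi-step reachability lemma and a product bound over returns.

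Our first contribution is to determine what that theorem says. As printed it is true, because no problem meets its hypotheses. With the offending hypothesis removed it is false. **The intended statement therefore has no proof at full strength, and our positive result carries an extra assumption.** The failure comes from treating degenerate noise as if it could reach every ball. Vrabel [8] found a failure of the same kind in a multi-objective swarm method.

Our second contribution is a short proof of a corrected theorem. It covers unmodified STPD with nondegenerate gradient noise. It also covers degenerate gradient noise if any positive constant is added to the denominator of the projector. The proof needs none of the five ingredients listed above, and the tools it uses instead are classical. The telescoping estimate is standard for stochastic gradient methods [2, 3], and the sum over first entrance times is the argument behind Lévy's conditional Borel–Cantelli lemma. We prove both in the form we need.

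Section 2 recalls the algorithm and its assumptions. Section 3 treats the original statement, Section 4 gives the corrected theorem, and Section 5 concludes.

## 2. Background on Stochastic Tangential Pareto Dynamics.

The objectives are $g_i(x)=\mathbb E[f_i(x,W)]$ for $i=1,\dots,k$ and $x\in\mathbb R^d$. A point is *Pareto optimal* if no other point lowers one objective without raising another. The *multigradient* at $x$ is the shortest vector in the convex hull of the $\nabla g_i(x)$.

The *potential* $\Phi$, written $\Phi_G$ in [4], is the integral of the multigradient along the segment from $0$ to $x$. In particular $\Phi(0)=0$. The multigradient need not be a gradient field [1]. It equals $\nabla\Phi$ in all our examples, and our general arguments do not use this identity.

Let $W_t$ be copies of $W$ and let $Z_t\sim\mathcal N(0,I)$, all independent. Write $\mathcal F_t=\sigma(W_s,Z_s:s<t)$ and $\mathcal G_t=\sigma(\mathcal F_t,W_t)$. From a fixed $x_0$ and $m_{-1}=0$, we iterate

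$$v_t=\sum_i\alpha_{t,i}\nabla f_i(x_t,W_t),\qquad m_t=\gamma_tm_{t-1}+(1-\gamma_t)v_t, \tag{2.1}$$

$$x_{t+1}=x_t-\varepsilon_tv_t+\sigma_t\Pi_tZ_t,\qquad \Pi_t=I-\frac{m_tm_t^\top}{\|m_t\|^2+\eta},\qquad \sigma_t=\sqrt{2\varepsilon_t\beta_t}. \tag{2.2}$$

Here $\eta\ge0$, and $\Pi_t=I$ when $m_t=0$. The deterministic sequences $\varepsilon_t$ and $\gamma_t\in(0,1)$ are nonincreasing, with $\varepsilon_t\ge\varepsilon_\infty>0$. The temperature $\beta_t\in(0,\bar\beta]$ and the convex weights $\alpha_t$ are $\mathcal G_t$-measurable. Thus $\|\sigma_t\Pi_t\|\le\bar\sigma:=\sqrt{2\varepsilon_0\bar\beta}$.

STPD [4, Algorithm 5.1] is the case $\eta=0$, with a particular debiasing rule for $\alpha_t$. (The pseudocode repeats the factor $m_tm_t^\top$, a misprint of the projector in [4, (5.9)].) Our arguments apply to every rule for the weights.

**Assumption 2.1.** *The gradient $\nabla\Phi$ is $L$-Lipschitz, and there are $c_a>0$, $c_b\ge0$ such that, for all $x$,*

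$$\|\nabla\Phi(x)\|^2\ge c_a\Phi(x)-c_b,\qquad \|x\|^2\le c_a\Phi(x)+c_b. \tag{2.3}$$

**Assumption 2.2.** *There are $a,a_G>0$ and $b,b_G\ge0$ such that $\varepsilon_0<2a/(La_G)$ and, for all $t$,*

$$\langle\mathbb E[v_t|\mathcal F_t],\nabla\Phi(x_t)\rangle\ge a\|\nabla\Phi(x_t)\|^2-b,\qquad \mathbb E[\|v_t\|^2|\mathcal F_t]\le a_G\|\nabla\Phi(x_t)\|^2+b_G. \tag{2.4}$$

Condition (2.3) is Assumption 5.1 of [4]. The bounds (2.4) are its Assumptions 4.2 and 4.3, which are stated there for the plain stochastic multigradient and then applied to the direction that STPD follows. The proof in [4, Appendix A] also imposes a step size bound of the same form as ours.

## 3. The Original Statement.

Theorem 5.2 of [4] assumes, besides smoothness, coercivity and the bias bound, that

$$B:=L\beta^{-1}d+b+\tfrac12\varepsilon_0LM_0+d+c_b\le c_1\inf\Phi. \tag{3.1}$$

Here $\beta>0$ is the temperature, and $M_0\ge0$ comes from the second moment bound. The conclusion is that, for every Pareto optimal $y$ and all $\delta,p>0$,

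$$\mathbb P(\|x_t-y\|\le\delta\text{ for some }t<\infty)\ge1-p. \tag{3.2}$$

The constant $c_1$ is not defined in [4]. Its Lemma 5.3 has $c_a$ in the same position.

### 3.1. The Printed Theorem Holds Vacuously.

**Proposition 3.1.** *Under Assumption 2.1, condition (3.1) fails for every $c_1\ge0$. For $c_1=c_a$ it fails even without the normalization $\Phi(0)=0$. Hence Theorem 5.2 of [4] holds as printed.*

*Proof.* We have $B>c_b\ge0$. If $\Phi(0)=0$, then $c_1\inf\Phi\le0<B$. With any normalization, the second inequality in (2.3) shows that $\Phi$ has a minimizer. The gradient vanishes there, so the first inequality gives $c_a\inf\Phi\le c_b<B$. ∎

### 3.2. STPD Can Miss the Whole Pareto Set.

The obvious repair is to delete (3.1), but this is not enough. Let $W\in(0,2]$ have mean $1$, and in any dimension $d\ge1$ set

$$\phi(x)=(\|x\|-1)_+^2,\qquad h(x)=(1-\|x\|^2)_+^2,\qquad f_1=W(\phi+h),\qquad f_2=W(\phi-h).$$

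**Proposition 3.2.** *Let $\eta=0$, $\|x_0\|>1$ and $\varepsilon_0<(1-\gamma_0)/12$. Then Assumptions 2.1 and 2.2 hold, the Pareto set is the closed unit ball, and $\|x_t\|>1$ for all $t$. In particular, the probability in (3.2) is zero for $y=0$ and $\delta\le1$.*

*Proof.* The points of the ball minimize $g_1+g_2=2\phi$, so they are Pareto optimal. Every other point is dominated by the points of the unit sphere.

The two gradients are opposite inside the ball and equal outside it. So the multigradient is $\nabla\phi$, and $\Phi=\phi$. This gradient is $2$-Lipschitz, $\|\nabla\phi\|^2=4\phi$, and $\|x\|^2\le2\phi+2$. Assumption 2.1 follows with $L=c_a=c_b=2$.

We show by induction that

$$\|x_t\|>1,\qquad \langle x_t,m_{t-1}\rangle\ge\|m_{t-1}\|+\tfrac18\|m_{t-1}\|^2. \tag{3.3}$$

This holds at $t=0$. Assume it at $t$, and write $v=v_t$, $m=m_{t-1}$, $n=m_t$ and $\gamma=\gamma_t$. Whatever the weights, $v=W_t\nabla\phi(x_t)$. This is a positive multiple of $x_t$ of length $2W_t(\|x_t\|-1)$, so

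$$\langle x_t,v\rangle\ge\|v\|+\tfrac14\|v\|^2.$$

Since $n-v=\gamma(m-v)$, we also have

$$\gamma\|m\|^2+(1-\gamma)\|v\|^2=\|n\|^2+\gamma(1-\gamma)\|m-v\|^2\ge\|n\|^2+(1-\gamma)\|n-v\|^2.$$

Put $S=\|v\|^2+\|n-v\|^2>0$. The last two displays, (3.3) and the triangle inequality give

$$\langle x_t,n\rangle\ge\|n\|+\tfrac18\|n\|^2+\tfrac{1-\gamma}{8}S.$$

The added noise is orthogonal to $n$, and $\langle v,n\rangle=\|v\|^2+\langle v,n-v\rangle\le\frac32S$. Since $\frac32\varepsilon_t<\frac{1-\gamma}8$,

$$\langle x_{t+1},n\rangle=\langle x_t,n\rangle-\varepsilon_t\langle v,n\rangle>\|n\|+\tfrac18\|n\|^2.$$

By Cauchy–Schwarz this forces $\|x_{t+1}\|>1$, which completes the induction.

Finally, $v_t=W_t\nabla\Phi(x_t)$ for all $t$, and $\mathbb E[W^2]\le2$. So Assumption 2.2 holds with $a=1$, $a_G=2$ and $b=b_G=0$. The same constants work at every $x$ for the plain stochastic multigradient, which is $W\nabla\Phi(x)$. ∎

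One might instead keep (3.1), and treat both $c_1$ and the additive constant in $\Phi$ as free. The same example refutes that reading, with $\Phi=\phi+1$ and $c_1$ large.

The example does not depend on the Pareto set having interior. With $f_1=f_2=W(\phi-h)$, the assumptions hold with $L=8$, the iterates are unchanged, and the Pareto set is $\{0\}$.

The step of [4] that fails is its Lemma 5.4. Its proof asserts that a finite sum of projected Gaussian vectors has positive probability of landing in a prescribed ball. The projections are singular and depend on the path, so this need not hold.

## 4. Nondegenerate Dynamics Samples the Whole Pareto Set.

### 4.1. The Corrected Theorem.

We drop (3.1) and ask for some randomness in the direction of $m_t$. It may come from the added noise or from the sampled gradients.

**Assumption 4.1.** *At least one of the following holds.*

*(a) $\eta>0$, and $\beta_t\ge\underline\beta(x_t,m_t)$ for some continuous positive function $\underline\beta$.*

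*(b) For all $\rho,r>0$,*

$$\inf_{\|x\|,\|w\|\le\rho}\mathbb P\Big(\max_i\|\nabla f_i(x,W)-w\|\le r\Big)>0.$$

Case (a) asks nothing more of the gradients, and $\eta$ may be arbitrarily small. Case (b) allows $\eta=0$, which is the unmodified algorithm. It holds, for example, if the $g_i$ are $C^1$ and the gradient errors are jointly Gaussian with a fixed nonsingular covariance, however small.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold. For every $y\in\mathbb R^d$ and all $\delta,p>0$, there is a deterministic $T$ such that*

$$\mathbb P(\|x_t-y\|\le\delta\text{ for some }t\le T)\ge1-p.$$

*In particular (3.2) holds. Moreover, the iterates are almost surely dense in $\mathbb R^d$.*

Set

$$Y_t=\|x_t\|^2+\|v_t\|^2+\|m_t\|^2,\qquad \tau=\inf\{t\ge1:\|x_t-y\|\le\delta\}.$$

We need two estimates, both proved in Appendix A.

**Lemma 4.3** (Boundedness on average). *There is $K>0$ such that $\sum_{t=0}^{T-1}\mathbb E[Y_t]\le KT$ for all $T\ge1$.*

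**Lemma 4.4** (One-step reachability). *For each $R>0$ there is $q>0$ such that $\mathbb P(\tau=t+1)\ge q\,\mathbb P(\tau>t,\ Y_t\le R)$ for all $t\ge0$.*

*Proof of Theorem 4.2.* The events $\{\tau=t+1\}$ are disjoint. The two lemmas and Markov's inequality therefore give

$$1\ge\sum_{t=0}^{T-1}\mathbb P(\tau=t+1)\ge q\sum_{t=0}^{T-1}\Big(\mathbb P(\tau>T)-\frac{\mathbb E[Y_t]}R\Big)\ge qT\Big(\mathbb P(\tau>T)-\frac KR\Big).$$

Hence

$$\mathbb P(\tau>T)\le\frac KR+\frac1{qT}.$$

Take $R=2K/p$ and then $T\ge2/(pq)$ to get the first claim. Since $p$ is arbitrary, $\tau<\infty$ almost surely. Applying this to the countably many balls with rational centre and radius gives density. ∎

### 4.2. Discussion.

**The hypotheses can be met.** Take $f_i(x,W)=\|x-u_i-W^i\|^2$, with each $W^i$ centred and of finite variance. The Pareto set is the convex hull $Q$ of the $u_i$, and $\Phi=\operatorname{dist}(\cdot,Q)^2$ up to a constant. Assumption 2.1 holds with $L=c_a=2$ and $c_b$ large. For any weights, including the debiased ones,

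$$\|v_t-\nabla\Phi(x_t)\|\le2\operatorname{diam}Q+2\max_i\|W_t^i\|.$$

By Young's inequality, Assumption 2.2 holds with $a=\frac12$, $a_G=2$ and $\varepsilon_0<\frac14$. Assumption 4.1 holds if $\eta>0$ and $\beta_t$ is constant, or if the $W^i$ are independent nondegenerate Gaussian vectors.

**The lower bound on the temperature in (a) cannot be dropped.** In [4], $\beta_t$ need only be positive and bounded above. Take $f_1=f_2=\phi$, $\varepsilon_0<\frac12$ and $\|x_0\|>1$. The gradient step never decreases $\min(\|x\|,1)$, so $\|x_t\|\ge1-\sum_s\sigma_s\|Z_s\|$. Choose deterministic $\beta_s>0$ with $\sqrt d\sum_s\sigma_s\le\frac14$. By Markov's inequality, with probability at least $\frac12$ no iterate comes within $\frac12$ of the Pareto optimal point $0$. This holds for every $d$ and $\eta$.

**The projector may be delayed.** Equations (5.8)–(5.9) of [4], unlike its Algorithm 5.1, build $\Pi_t$ from $m_{t-1}$. Proposition 3.1 and the temperature example are unaffected. Theorem 4.2 has the same proof once $\|m_{t-1}\|^2$ is added to $Y_t$.

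With this delay and $\eta=0$, conclusion (3.2) still fails at constant temperature for $d=1$. In the setting of Proposition 3.2, let $x_0>1$. On the event $Z_0\ge0$, induction gives $x_t>1$, $m_{t-1}>0$ and $\Pi_t=0$ for all $t\ge1$. We do not settle the delayed variant when $d\ge2$, $\eta=0$, the temperature is bounded below and (b) fails.

## 5. Conclusion.

The sampling theorem of [4] is vacuous as printed, and false once its contradictory hypothesis is removed. Under Assumption 4.1 its conclusion holds for every target point, by a single sum over first entrance times. Like the original statement, this result concerns coverage only. It does not measure how strongly the samples concentrate near the Pareto set.

## References

[1] H. Attouch, G. Garrigos, and X. Goudou, *A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions*, arXiv:1406.1694, 2014.

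[2] L. Bottou, F. E. Curtis, and J. Nocedal, *Optimization methods for large-scale machine learning*, SIAM Review, 60 (2018), pp. 223–311.

[3] X. Chen, S. S. Du, and X. T. Tong, *On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics*, arXiv:1904.13016, 2020.

[4] Z. Jones, P. M. Congedo, and O. Le Maître, *Stochastic tangential Pareto dynamics provably samples the whole Pareto set*, preprint hal-04954830, 2025.

[5] X. Liu, X. Tong, and Q. Liu, *Profiling Pareto front with multi-objective Stein variational gradient descent*, in Advances in Neural Information Processing Systems 34, 2021.

[6] J. Mattingly, A. Stuart, and D. Higham, *Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise*, Stochastic Processes and their Applications, 101 (2002), pp. 185–232.

[7] S. Meyn and R. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.

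[8] R. Vrabel, *Invariant coordinate subspaces and reachability obstructions in multiobjective swarm optimization*, arXiv:2612.01385, 2026.

## Appendix A. Proofs of Boundedness and Reachability.

*Proof of Lemma 4.3.* Since $\nabla\Phi$ grows at most linearly, (2.4) shows by induction that $x_t$, $v_t$ and $m_t$ are square integrable. Given $\mathcal G_t$, the noise $\sigma_t\Pi_tZ_t$ is centred, with second moment at most $\bar\sigma^2d$. The smoothness inequality $\Phi(x+u)\le\Phi(x)+\langle\nabla\Phi(x),u\rangle+\frac L2\|u\|^2$ and (2.4) then give

$$\mathbb E[\Phi(x_{t+1})]\le\mathbb E[\Phi(x_t)]-c\,\mathbb E\|\nabla\Phi(x_t)\|^2+C,$$

where $c=\varepsilon_\infty(a-\frac12La_G\varepsilon_0)>0$ and $C=\varepsilon_0b+\frac L2(\varepsilon_0^2b_G+\bar\sigma^2d)$. By (2.3), $\Phi$ is bounded below. Summing over $t$ therefore yields

$$\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|^2=O(T).$$

Each term of $Y_t$ inherits this bound. For $x_t$, (2.3) gives $\|x_t\|^2\le\|\nabla\Phi(x_t)\|^2+2c_b$. For $v_t$, use (2.4). For $m_t$, convexity gives $\|m_t\|^2\le\gamma_0\|m_{t-1}\|^2+\|v_t\|^2$, and so $(1-\gamma_0)\sum_{t<T}\|m_t\|^2\le\sum_{t<T}\|v_t\|^2$. ∎

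*Proof of Lemma 4.4.* In case (a), $\Pi_t^{-1}=I+m_tm_t^\top/\eta$. Hence

$$x_{t+1}-y=\sigma_t\Pi_t(Z_t-z_t),\qquad z_t:=\sigma_t^{-1}\Pi_t^{-1}(y-x_t+\varepsilon_tv_t).$$

The vector $z_t$ and the event $\{\tau>t,\ Y_t\le R\}$ are $\mathcal G_t$-measurable. On that event $x_t,v_t,m_t$ are bounded and $\sigma_t$ is bounded away from zero, so $\|z_t\|\le\rho$ for a constant $\rho$ independent of $t$. If also $\|Z_t-z_t\|\le\delta/\bar\sigma$, then $\tau=t+1$. Since $Z_t$ is independent of $\mathcal G_t$, we may take

$$q=\inf_{\|z\|\le\rho}\mathbb P(\|Z_0-z\|\le\delta/\bar\sigma)>0.$$

In case (b), write

$$x_{t+1}-y=\varepsilon_t(w_t-v_t)+\sigma_t\Pi_tZ_t,\qquad w_t:=(x_t-y)/\varepsilon_t.$$

The vector $w_t$ and the event $\{\tau>t,\ \|x_t\|^2\le R\}$ are $\mathcal F_t$-measurable, and this event contains $\{\tau>t,\ Y_t\le R\}$. On it, $\|w_t\|\le(\sqrt R+\|y\|)/\varepsilon_\infty$. Suppose in addition that

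$$\max_i\|\nabla f_i(x_t,W_t)-w_t\|\le\frac{\delta}{2\varepsilon_0}\qquad\text{and}\qquad\|Z_t\|\le\frac{\delta}{2\bar\sigma}.$$

Then the convex combination $v_t$ is also within $\delta/(2\varepsilon_0)$ of $w_t$, so $\tau=t+1$. The variables $W_t$ and $Z_t$ are independent of each other and of $\mathcal F_t$. By (b), the two conditions therefore hold together with conditional probability at least some $q>0$ that does not depend on $t$. ∎
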